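# Reading against the Grain: The Price of Inconsistent Reads in Lock-Free Optimization under General Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what inconsistent reads cost lock-free dual averaging when gradients are measured in an arbitrary norm. Our upper and lower bounds show that an overlap of $\tau$ iterations acts like a delay of $\kappa\tau$, where the *tear constant* $\kappa$ measures how much larger a partly written gradient can be than the whole. We then show that: (a) on the $n\times n$ spectrahedron, two processes can raise the regret from $O(\sqrt{T\log n})$ to $\Omega(n^{1/4}\sqrt T)$, whatever the regularizer; (b) if memory is read in the order in which it is written, the best encoding of matrix gradients into $N$ cells has $\kappa=\Theta(\sqrt{n/\log N})$, so a bounded tear constant needs exponential memory; and (c) if memory is read in the opposite order, *every* norm on $\mathbb R^d$ has an encoding with $\kappa\le2$ and $O(\theta d)$ cells, where $\theta$ is its type-2 constant. This is nearly linear memory whenever the serial regret bound on the unit ball is polylogarithmic in $d$. We also obtain MATRIXHOG, to our knowledge the first Hogwild!-style matrix exponentiated gradient algorithm with a linear speed-up.

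## 1 Introduction

First-order methods over a convex set $\mathcal X\subset\mathbb R^d$ owe much of their reach to the freedom of choosing a norm. Dual averaging keeps the sum $z$ of the gradients observed so far and plays

$$\Psi(z)\in\arg\min_{x\in\mathcal X}\ \langle z,x\rangle+\eta\, r(x).\tag{1}$$

When the regularizer $r$ suits the geometry, the error is almost independent of the dimension. The standard examples are exponentiated gradient (EG) on the simplex and matrix EG [24] on the spectrahedron, the set of positive semidefinite matrices of unit trace.

Since the state of (1) is a sum, it is easy to share. In the style of Hogwild! [20], several processes can read $z$ and add to it one coordinate at a time, without locks. Duchi et al. [5] proved linear speed-ups for this scheme under box constraints. Joulani et al. [9] extended them to arbitrary convex constraints and, with their HEDGEHOG algorithm, to EG.

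A lock-free read may be *inconsistent*, that is, contain only part of a concurrent gradient. The analysis in [9, Eq. (17)] handles this with one inequality: erasing coordinates of a gradient does not increase its norm. The inequality holds in the weighted $\ell_1$ and $\ell_2$ geometries covered by their generic theorem, and Euclidean analyses [16, 13] have the same protection. So the constraint set need not be a box, but the norm must still respect the coordinates. This raises three questions.

First, is the assumption needed? It fails for the spectral norm, which is the gradient norm of matrix EG. Asynchronous guarantees for general norms [1, 8, 22] do not answer this, because they deliver each gradient whole. The shared-memory lower bounds of [2] are Euclidean.

Second, if it is needed, can it be restored by storing $z$ differently? The coordinates belong to the memory rather than to the problem, so we may change the basis or add redundant cells.

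Third, is there a lock-free scheme that works for every norm?

### 1.1 Contributions

We answer all three questions. We first bound the regret from above and below in terms of the tear constant (Theorems 2 and 3). The lower bound holds for every rule that maps the sum it has read to an iterate. For dual averaging, it also holds with a fixed objective and i.i.d. noise. We then determine how small the tear constant can be made; see Table 1.

| Gradient norm | Memory | Reading order | Tear constant | Source |
|---|---|---|---|---|
| Weighted $\ell_2$, $\ell_\infty$ | coordinates | either | $1$ | [9] |
| Spectral | matrix entries | forward | $\Theta(\sqrt n)$ | Theorem 4 |
| Spectral | best $N$ cells, $n^3\le N\le2^n$ | forward | $\Theta(\sqrt{n/\log N})$ | Theorem 5 |
| Spectral | matrix entries | backward | $\le\sqrt2$ | Theorem 4 |
| Gluskin's norm | any basis | either | $\Omega(\sqrt{d/\log d})$ | from [6] |
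| Any norm | $O(\theta d)$ cells | backward | $\le2$ | Theorem 6 |

Table 1: The factor by which inconsistent reads multiply the overlap. "Forward" means reading in the order of writing.

Reading against the direction of writing is due to Lamport [12], who used it to build concurrent registers. It suffices for matrices, but not for general norms. For these we construct a redundant, non-linear encoding in which all partial sums of a gradient stay near a straight line.

Sections 2 and 3 give the model and the serial bound. Section 4 develops the generic bounds, Section 5 treats matrices, and Section 6 treats arbitrary norms. Section 7 discusses limitations. The proofs are in the appendices.

### 1.2 Notation and definitions

We write $[n]=\{1,\dots,n\}$, $a_{i:j}=a_i+\dots+a_j$, and $a^{(j)}$ for the $j$-th coordinate of $a$. We fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual $\|\cdot\|_*$, and "the unit ball" refers to $\|\cdot\|$. The Euclidean (for matrices, Frobenius) norm is $\|\cdot\|_2$, and the spectral norm is $\|\cdot\|_{\rm op}$. The letters $c,C$ denote positive absolute constants.

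The *Gaussian type-2 constant* of $\|\cdot\|_*$ is the least $\theta$ such that

$$\mathbb E\Big\|\sum_i\gamma_ia_i\Big\|_*\le\theta\Big(\sum_i\|a_i\|_*^2\Big)^{1/2}$$

for all finite sequences $(a_i)$, where the $\gamma_i$ are independent standard Gaussians.

## 2 Problem setting: noisy online optimization in shared memory

Let $\mathcal X$ be compact and convex. In iteration $t$, the algorithm plays $x_t\in\mathcal X$ against a convex loss $f_t$, which may depend on the past, and receives a gradient estimate $g_t$. The regret is

$$R_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x).$$

If $f_t\equiv f$, then $\mathbb E\{R_T\}/T$ is the expected suboptimality of a uniformly chosen iterate. Let $\mathcal H_t$ be the history before $g_t$ is drawn, including $f_t$, $x_t$ and $g_1,\dots,g_{t-1}$.

**Assumption 1** (Oracle). The vector $\bar g_t=\mathbb E\{g_t\mid\mathcal H_t\}$ is a subgradient of $f_t$ at $x_t$. Moreover, $\|g_t\|_*\le G$ and $\|\bar g_t\|_*\le L$, where $0<L\le G$.

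**Memory layouts.** A *layout* with $N$ cells consists of vectors $u_1,\dots,u_N\in\mathbb R^d$ and an *encoder* $y:\mathbb R^d\to\mathbb R^N$ such that

$$\sum_{j=1}^Ny^{(j)}(g)\,u_j=g\quad\text{and}\quad y(\lambda g)=\lambda y(g)\qquad(g\in\mathbb R^d,\ \lambda\in\mathbb R).$$

The encoder need not be linear. The *plain* layout uses the standard basis and $y(g)=g$. All processes run Algorithm 1.

---

**Algorithm 1:** Lock-free optimization with a layout

**Input:** a layout, a reading order, and rules $\Psi_t:\mathbb R^d\to\mathcal X$. The shared vector $w\in\mathbb R^N$ starts at $0$.

1. **repeat in each process**
2. &emsp; Read $w$ into $\hat w$ in the order $1,\dots,N$ (*forward*) or $N,\dots,1$ (*backward*)
3. &emsp; Decode $\hat z_{t-1}\leftarrow\sum_j\hat w^{(j)}u_j$
4. &emsp; Play $x_t\leftarrow\Psi_t(\hat z_{t-1})$ and receive $g_t$
5. &emsp; **for** $j=1,\dots,N$ with $y^{(j)}(g_t)\ne0$ **do** atomically add $y^{(j)}(g_t)$ to $w^{(j)}$
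6. **until** terminated

---

**Scheduling.** An adversarial scheduler, which sees the past, interleaves the single-cell operations and respects the order within each process. As in [13, 9], iterations are numbered by the time at which they finish reading. Hence $\hat z_{t-1}$ contains only writes of iterations $s<t$. Our upper bounds use $\Psi_t\equiv\Psi$ and need no clock.

**Assumption 2** (Overlap). Each read misses writes of fewer than $\tau$ earlier iterations.

## 3 Preliminaries: serial dual averaging

Call $r:\mathcal X\to[0,R^2]$ *admissible* if it is lower semicontinuous and 1-strongly convex with respect to $\|\cdot\|$. We use the following standard result (see, e.g., [21]).

**Theorem 1** (Regret of dual averaging). *For admissible $r$ and $\eta>0$, the map (1) satisfies $\|\Psi(z)-\Psi(z')\|\le\|z-z'\|_*/\eta$. For all $a_1,\dots,a_T\in\mathbb R^d$ and $x\in\mathcal X$,*

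$$\sum_{t=1}^T\langle a_t,\Psi(a_{1:t-1})-x\rangle\le\eta R^2+\frac1{2\eta}\sum_{t=1}^T\|a_t\|_*^2.\tag{2}$$

## 4 Beyond delays: the tear constant

We first identify which parts of a gradient a read can miss. Under forward reading, call every set $S\subset[N]$ *missable*. Under backward reading, the missable sets are the suffixes $\{k+1,\dots,N\}$ with $0\le k\le N$.

**Lemma 1** (Missed writes). *The writes of an earlier iteration that a read misses are exactly those in some missable set. Conversely, given a missable $S$, a group of processes about to read, and a group about to write, the scheduler can make every reader miss exactly the cells $S$ of every writer.*

**Definition 1** (Tear constant). A *tear* of $g$ is a vector $\sum_{j\in S}y^{(j)}(g)u_j$ with $S$ missable. The *tear constant* $\kappa$ is the supremum of $\|e\|_*$ over all tears $e$ of all $g$ with $\|g\|_*=1$.

For a basis, $\kappa$ is the suppression-unconditional constant under forward reading. Under backward reading it differs from the Schauder basis constant by at most one.

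The perturbed-iterate argument of [5, 9] gives the following upper bound.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 with the rule (1), an admissible $r$, and $\eta=\sqrt{T(5G^2+2\kappa\tau GL)}/(2R)$ satisfies*

$$\mathbb E\{R_T\}\le2R\sqrt{T\,(5G^2+2\kappa\tau GL)}.\tag{3}$$

*If every read sees each gradient entirely or not at all, the same holds with $\kappa$ replaced by $1$.*

The next theorem shows that no choice of rule removes $\kappa$.

**Theorem 3.** *Fix a layout and a reading order, and let $T\ge\tau\ge3$. Let $e\neq0$ be a tear of a vector $h$ with $\|h\|_*=1$, and put $K=\|e\|_*$. Suppose that $\mathcal X$ lies in the unit ball and that $x\mapsto\langle e/K,x\rangle$ maps $\mathcal X$ onto $[-1,1]$. Define*

$$\Lambda=\min\big\{LT,\sqrt{K\tau GLT}\big\}.$$

*Then the following hold with $2\lfloor\tau/3\rfloor$ processes, on instances satisfying Assumptions 1 and 2.*

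*(i) For any rules $\Psi_t$, possibly randomized, there are linear losses, an oracle and a schedule with $\mathbb E\{R_T\}\ge\Lambda/48$.*

*(ii) Let $2L\le G$, and let $\Psi_t\equiv\Psi$ be given by (1) for any $r$ and $\eta$. Then there are a fixed convex $f$, an oracle with i.i.d. samples, and a schedule with $\mathbb E\{R_T\}\ge c\Lambda-G\sqrt T$.*

**Remark 1.** If $\mathcal X$ is the unit ball, every non-zero tear satisfies the hypothesis, so $K$ can approach $\kappa$. For $T\ge\kappa\tau G/L$, the asynchrony term in (3) is then tight up to the factor $R$ already present in the serial bound. Thus the serial bound $O(RG\sqrt T)$ is retained, which is the meaning of a linear speed-up, when $\tau=O(G/(\kappa L))$. It is lost when $\tau\gg R^2G/(\kappa L)$.

**Remark 2.** The classical lower bound for delays [25] repeats a gradient for as long as the learner cannot see it. In part (i), the repeated gradients *are* written and read. They stay hidden because tears of other, mean-zero gradients cancel them. This can be kept up for about $K\tau G/L$ iterations, although no write is delayed by more than $\tau$.

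## 5 MATRIXHOG: Lock-Free Matrix Exponentiated Gradient

In this section $d=n^2$ with $n\ge2$, the norm $\|\cdot\|$ is the trace norm, and $\|\cdot\|_*=\|\cdot\|_{\rm op}$. On the spectrahedron, $r(x)=\log n+\operatorname{tr}(x\log x)$ is admissible with $R^2=\log n$, by the quantum Pinsker inequality. The rule (1) becomes

$$\Psi(z)=\frac{\exp(-(z+z^\top)/2\eta)}{\operatorname{tr}\exp(-(z+z^\top)/2\eta)}.$$

MATRIXHOG is Algorithm 1 with this rule, the plain layout in row-major order, and backward reading.

**Theorem 4.** *Let $\mathcal X$ be the spectrahedron, with the plain row-major layout.*

*(i) Under forward reading, $\kappa\le\sqrt n$, and Theorem 3 applies with $K\ge\sqrt n/4$.*

*(ii) Under backward reading, $\kappa\le\sqrt2$. Suppose also that Assumptions 1 and 2 hold, that each $g_t$ is symmetric, and that each of its rows is non-zero with probability at most $p_*$ given $\mathcal H_t$. Then we may take $L=p_*G$, and MATRIXHOG, tuned as in Theorem 2, satisfies*

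$$\mathbb E\{R_T\}\le2G\sqrt{(5+3p_*\tau)\,T\log n}.$$

**Remark 3.** Take two processes, $\tau=3$, $G=L=1$ and $T\ge3\sqrt n$. Under forward reading, every rule has worst-case regret $\Omega(n^{1/4}\sqrt T)$. With consistent reads, or with backward reading, matrix EG has regret $O(\sqrt{T\log n})$. Under sparsity, MATRIXHOG retains the worst-case serial bound when $p_*\tau=O(1)$. This includes the regime $\sqrt{p_*}\,\tau=O(1)$ proved for the diagonal case in [9].

### 5.1 Forward reading with arbitrary layouts

The obstruction in Theorem 4(i) is the classical failure of unconditionality for matrix entries [11]. Gordon and Lewis [7] showed that linear representations of matrix spaces cannot avoid this failure. Non-linear encoders can, and we determine how much memory they need.

**Theorem 5.** *Consider the spectral norm under forward reading.*

*(i) Every layout with $N$ cells has $\kappa\ge c\sqrt{n/\log N}$.*

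*(ii) For every $k\in[n]$, some layout with at most $n^216^k$ cells has $\kappa\le2\sqrt{n/k}$.*

**Remark 4.** The trace-norm ball has an admissible regularizer with $R^2=O(\log n)$ [10]. Let $G=L=1$, $\tau\ge3$, $T\ge n\tau$ and $n^3\le N\le2^n$. By Theorems 2, 3 and 5, the best worst-case regret on this ball, over all rules and all layouts with $N$ cells read forward, is

$$(n/\log N)^{1/4}\sqrt{\tau T}$$

up to a factor $O(\sqrt{\log n})$. Matching the bound for consistent reads therefore needs $\exp(\Omega(n/\log^2n))$ cells. Backward reading matches it with $n^2$ cells.

## 6 A small layout for every norm

Backward reading alone does not suffice in general, even after the best change of basis. Gluskin [6] (see [17, Introduction]) found $d$-dimensional subspaces of $\ell_\infty^{d^2}$ on which every projection of rank $\lfloor d/2\rfloor$ has norm at least $c\sqrt{d/\log d}$. Let $\|\cdot\|_*$ be such a norm. The unit ball of $\|\cdot\|$ has at most $2d^2$ vertices, so serial EG over the vertices has regret $O(G\sqrt{T\log d})$. However, a layout with $d$ cells is a basis, and its suffix maps are projections. Hence $\kappa\ge c\sqrt{d/\log d}$, and Theorem 3 forces a polynomial dependence on $d$.

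A little redundancy removes this obstruction.

**Theorem 6.** *For every norm on $\mathbb R^d$ and every integer $q\ge1$, there is a layout with $25qd$ cells whose tear constant under backward reading satisfies*

$$\kappa\le1+4\theta/q.$$

*In particular, $25\lceil4\theta\rceil d$ cells suffice for the following. For every compact convex $\mathcal X$ and every admissible $r$, Algorithm 1, run as in Theorem 2, satisfies*

$$\mathbb E\{R_T\}\le2R\sqrt{T\,(5G^2+4\tau GL)}.$$

*Moreover, $\theta\le\sqrt d$ always, and $\theta\le\sqrt2R$ if $\mathcal X$ is the unit ball.*

**Remark 5.** The memory depends on neither $T$ nor the number of processes. Gluskin's norm has $\theta=O(\sqrt{\log d})$, by the Gaussian maximal inequality. Going from $d$ to $25d$ cells thus lowers its tear constant from $\Omega(\sqrt{d/\log d})$ to $O(\sqrt{\log d})$, and $O(d\sqrt{\log d})$ cells lower it to $2$.

The main step is the following lemma.

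**Lemma 2** (Nearly straight representations). *Let $N=25d$. There are $u_1,\dots,u_N\in\mathbb R^d$ such that every $g$ can be written as $g=\sum_jy^{(j)}u_j$ with*

$$\Big\|\sum_{j\le k}y^{(j)}u_j-\frac kN\,g\Big\|_*\le4\theta\|g\|_*\qquad\text{for all }k\in[N].\tag{4}$$

**Remark 6.** Theorem 6 follows by writing $g/q$ into $q$ consecutive copies of these cells, a repetition device due to Pełczyński [19]. Applied to a basis, that device uses a number of copies proportional to the basis constant, or about $d^{3/2}$ cells for Gluskin's norm. Lemma 2 gives the improvement to nearly linear size. It resembles Kashin representations [15], where redundancy and a non-linear choice of coefficients control the coefficients rather than the partial sums.

## 7 Conclusion, limitations, and future work

For norms that do not respect the coordinates, inconsistent reads can cost polynomially more than delays. For the spectral norm, forward reading has a bounded tear constant only with exponential memory. Under backward reading, $O(\theta d)$ cells suffice for every norm.

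Our lower bounds concern Algorithm 1, in which an iterate depends only on the decoded sum. They do not cover processes that keep private models or protocols that publish consistent copies [4]. They use an adversarial scheduler, and Theorem 3(ii) concerns the random iterate rather than the averaged one. We count iterations and cells, not arithmetic. MATRIXHOG needs no encoding, but the layout of Theorem 6 requires a convex program for each write and a dense product for each read. It would be useful to find fast encoders, and to learn whether $O(d)$ cells always suffice for the regret bound of Theorem 6.

# A Proofs for the generic bounds

*Proof of Lemma 1.* Under forward reading the first claim is trivial. To realize $S$, take $j=1,\dots,N$ in turn and let both groups operate on cell $j$, with the readers first exactly when $j\in S$.

Under backward reading, let $k$ be the largest cell in which the reader sees a write of the given iteration, with $k=0$ if there is none. A write of that iteration to a cell $j<k$ precedes its write to $k$. That write precedes the read of $k$, which precedes the read of $j$. So the missed writes are exactly those beyond $k$. To realize this suffix, let the writers handle cells $1,\dots,k$, run the readers to completion, and then resume the writers. $\square$

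*Proof of Theorem 2.* Let $\tilde x_t=\Psi(g_{1:t-1})$. By Lemma 1, $g_{1:t-1}-\hat z_{t-1}$ is a sum of fewer than $\tau$ tears, each of norm at most $\kappa G$. Hence $\|x_t-\tilde x_t\|\le\kappa\tau G/\eta$. If gradients are missed only as a whole, this holds with $\kappa=1$.

As in [18], put $\delta_t=\bar g_t-g_t$ and $x'_t=\Psi(\delta_{1:t-1})$. For every $x\in\mathcal X$, convexity gives

$$f_t(x_t)-f_t(x)\le\langle\bar g_t,x_t-\tilde x_t\rangle+\langle g_t,\tilde x_t-x\rangle+\langle\delta_t,x'_t-x\rangle+\langle\delta_t,\tilde x_t-x'_t\rangle.$$

The first term is at most $\kappa\tau GL/\eta$. The sums of the second and third terms are bounded by (2), uniformly in $x$, with $\|\delta_t\|_*\le2G$. The last term does not involve $x$ and has mean zero. Therefore

$$\mathbb E\{R_T\}\le2\eta R^2+\frac T{2\eta}\,(5G^2+2\kappa\tau GL),$$

and the stated $\eta$ gives (3). $\square$

## A.1 Proof of Theorem 3

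Let $S$ be the missable set that produces $e$, and put $v=e/K$. Let $m=\lfloor\tau/3\rfloor$ and $Q=\lfloor T/(3m)\rfloor$, so that $m\ge\tau/5$ and $mQ\ge T/6$.

**The schedule.** We run $Q$ cycles of $3m$ iterations on $2m$ processes, and then run the remaining iterations serially. A cycle has four stages.

1. All $2m$ processes read and receive gradients, and none writes yet. We call these iterations *decoys*.
2. The scheduler selects at most $m$ decoys to be *torn*, all with gradients that are multiples of $h$. The other decoys complete their writes.
3. Then $m$ free processes start new iterations, called *probes*. Using Lemma 1, the scheduler makes each probe miss exactly the cells $S$ of each torn decoy. No probe writes before all probes have read.
4. All pending writes are completed.

Assumption 2 holds because $3m\le\tau$. If the torn gradients sum to $\lambda h$, homogeneity of the encoder shows that each probe decodes

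$$(\text{sum of gradients of earlier cycles})+(\text{sum of current decoy gradients})-\lambda Kv.\tag{5}$$

*Proof of part (i).* Each decoy draws a fresh uniform sign $\epsilon_t$ as its oracle sample. Let $m'=\lceil m/2\rceil$, and call a cycle *good* if it has at least $m'$ decoys of each sign. In a cycle that is not good, the number of positive signs differs from $m$ by at least $(m+1)/2$. By Chebyshev's inequality this has probability at most $2m/(m+1)^2\le1/2$. Cycles are good independently, so the number $Q'$ of good cycles is at least $Q/2$ with probability at least $1/2$.

Let $\ell=\lfloor KG/(2L)\rfloor+1$, and let $s_0,s_1,\dots$ be further independent uniform signs. Consider a cycle preceded by $i\ell+k$ good cycles, where $0\le k<\ell$. Put

$$a_k=\frac{kmL}{m'K}\le G.$$

The cycle proceeds as follows.

- Its decoys have $f_t=0$ and $g_t=\epsilon_ta_kh$.
- If it is good, the scheduler tears $m'$ decoys with $\epsilon_t=s_i$. The probes have $f_t=Ls_i\langle v,\cdot\rangle$ and exact gradients.
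- If it is not good, nothing is torn, and the probes have zero losses and gradients.

The final serial iterations also have zero losses and gradients. Assumption 1 holds throughout.

By (5), a probe in a good cycle decodes

$$(\text{sum of all decoy gradients so far})+\ell mL\,s_{0:i-1}\,v+kmLs_iv-m'a_kKs_iv.$$

The last two terms cancel. Given all the decoy signs, the probe's iterate is therefore independent of $s_i$. It follows that $\mathbb E\sum_tf_t(x_t)=0$.

Let $\ell_i$ be the number of good cycles that use $s_i$. Then $\sum_tf_t=Z\langle v,\cdot\rangle$ with $Z=mL\sum_i\ell_is_i$, and its minimum over $\mathcal X$ is $-|Z|$. All non-zero $\ell_i$, except possibly the last, equal $\ell$. Hence $\sum_i\ell_i^2\ge\frac12Q'\min\{Q',\ell\}$. When $Q'\ge Q/2$, this is at least $\frac18Q\min\{Q,KG/L\}$.

Condition on the decoy signs and apply Khintchine's inequality, $\mathbb E|\sum_i\ell_is_i|\ge(\frac12\sum_i\ell_i^2)^{1/2}$. We obtain

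$$\mathbb E\{R_T\}=\mathbb E|Z|\ge\frac{mL}8\sqrt{Q\min\{Q,KG/L\}}\ge\frac18\min\Big\{\frac{LT}6,\sqrt{\frac{K\tau GLT}{30}}\Big\}\ge\frac\Lambda{48}.\qquad\square$$

*Proof of part (ii).* Let $\rho\ge0$ be the supremum of $\mathbb E\{R_T\}$ over the instances allowed in (ii). Put $b=5G\sqrt T$ and $A=2\rho+4b$. Since $A\le20(\rho+G\sqrt T)$, it suffices to show $A\ge c\Lambda$. This is clear if $A+b>LT$, so assume $A+b\le LT$.

*Step 1: small regret forces $\Psi$ to be sensitive along $v$.* Adding the optimality inequalities for $\Psi(z)$ and $\Psi(z')$ gives $\langle z-z',\Psi(z)-\Psi(z')\rangle\le0$. Hence both $\lambda\mapsto\langle z,\Psi(\lambda z)\rangle$ and

$$\alpha\mapsto\psi_\beta(\alpha):=\langle v,\Psi(\alpha v+\beta h)\rangle$$

are non-increasing. For $\|z\|_*\le LT$, a serial run on $f=\langle z/T,\cdot\rangle$ with exact gradients plays $x_t=\Psi((t-1)z/T)$. It follows that

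$$\rho\ge\langle z,\Psi(z)\rangle-\min_{x\in\mathcal X}\langle z,x\rangle.$$

Take $z=\alpha v+\beta h$ with $|\alpha|=A$ and $|\beta|\le b$. Since $|\langle h,x\rangle|\le1$ on $\mathcal X$, we get $\alpha\psi_\beta(\alpha)\le\rho-A+2b=-A/2$. Thus $\psi_\beta(-A)\ge1/2$ and $\psi_\beta(A)\le-1/2$.

Let $m''=\lceil m/4\rceil$, $\Delta=m''GK$ and $J=\lceil4A/\Delta\rceil$. Consider the $J$ disjoint open intervals of length $1/J$ in $(-1/2,1/2)$. For $|\beta|\le b$, their preimages under $\psi_\beta$ are disjoint, possibly empty, intervals in $[-A,A]$. At most $2A/\Delta\le J/2$ of these preimages have length $\Delta$ or more.

*Step 2: tears exploit this sensitivity.* Choose one of the $J$ intervals uniformly at random, call it $I$, and let $\mu$ be its center. Take

$$f(x)=L\,|\langle v,x\rangle-\mu|,$$

whose minimum over $\mathcal X$ is zero. The oracle has three outcomes. It returns $Gh$ with probability $1/4$, $-Gh$ with probability $1/4$, and $2L\operatorname{sign}(\langle v,x\rangle-\mu)v$ otherwise. Assumption 1 holds because $2L\le G$.

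If at least $m''$ decoys of a cycle draw the first outcome, the scheduler tosses a fair coin and tears either $m''$ of them or none. Otherwise it tears none. By (5), the two sides of the coin make the probes decode $(\alpha-\Delta)v+\beta h$ and $\alpha v+\beta h$. Here $\beta h$ is the total contribution of the first two outcomes so far, and $\alpha v$ is that of the third.

The number of first outcomes among the decoys of a cycle is $\mathrm{Bin}(2m,1/4)$. By the Paley–Zygmund inequality it exceeds $m/4$ with probability at least $1/10$. Also $\mathbb E\beta^2\le G^2T/2$, so $\mathbb P\{|\beta|>b\}\le1/50$. Thus, with probability at least $2/25$, the coin is tossed and $|\beta|\le b$.

This event and the value of $\beta$ depend only on which outcomes are drawn, so they are independent of $I$. Given them, the preimage of $I$ is shorter than $\Delta$ with probability at least $1/2$. In that case at least one side of the coin gives $\langle v,x_t\rangle\notin I$, and hence $f(x_t)\ge L/(2J)$, for all probes of the cycle. Every other iteration has non-negative loss. Averaging over $I$,

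$$\rho\ge\frac T6\cdot\frac2{25}\cdot\frac14\cdot\frac L{2J}=\frac{LT}{600J}.$$

If $J=1$, we are done. Otherwise $J\le8A/\Delta$, so $A^2\ge2\rho A\ge LT\Delta/2400$. Since $\Delta\ge K\tau G/20$, this gives $A\ge c\Lambda$. $\square$

# B Proofs for matrices

*Proof of Theorem 4.* (i) Every tear $e$ of $g$ satisfies $\|e\|_{\rm op}\le\|e\|_2\le\|g\|_2\le\sqrt n\|g\|_{\rm op}$.

For the lower bound, let $k>n/4$ be the largest power of two with $2k\le n$. Let $H$ be the Sylvester–Hadamard matrix of order $k$, so $\|H\|_{\rm op}=\sqrt k$ and $\mathbf 1^\top H\mathbf 1=k$. Put $H_+=(H+\mathbf 1\mathbf 1^\top)/2$ and

$$h=\frac1{\sqrt k}\begin{pmatrix}0&H\\H^\top&0\end{pmatrix},\qquad e=\frac1{\sqrt k}\begin{pmatrix}0&H_+\\H_+^\top&0\end{pmatrix},$$

padded with zeros to size $n$. Then $\|h\|_{\rm op}=1$, and $e$ is the tear formed by the positive entries of $h$. Its norm satisfies

$$K\ge k^{-3/2}\,\mathbf 1^\top H_+\mathbf 1\ge\sqrt k/2\ge\sqrt n/4.$$

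The spectrum of $e$ is symmetric about zero, so $\langle e/K,\cdot\rangle$ maps the spectrahedron onto $[-1,1]$.

(ii) A row-major suffix of $g$ consists of part of one row, followed by complete rows. Each of these two pieces has norm at most $\|g\|_{\rm op}$, and they occupy different rows. Hence $\kappa\le\sqrt2$.

Let $\Pi_t$ be the diagonal indicator of the non-zero rows of $g_t$. By symmetry $g_t=\Pi_tg_t\Pi_t$, so $-G\Pi_t\preceq g_t\preceq G\Pi_t$. Since $\mathbb E\{\Pi_t\mid\mathcal H_t\}\preceq p_*I$, we get $\|\bar g_t\|_{\rm op}\le p_*G$. Now apply Theorem 2, using $2\sqrt2\le3$. $\square$

*Proof of Theorem 5.* (i) Discard any zero vectors $u_j$ and rescale the others so that $\|u_j\|_2=1$. This does not change the tears. Note that $N\ge n^2\ge4$.

A matrix $h$ of independent uniform signs satisfies the standard bounds $\mathbb E\|h\|_{\rm op}\le C\sqrt n$ and $\mathbb E\max_j|\langle h,u_j\rangle|\le\sqrt{2\log(2N)}$. By Markov's inequality, some realization satisfies both bounds up to a factor of three. Fix it, and let $y=y(h)$. Then

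$$n^2=\langle h,h\rangle=\sum_jy^{(j)}\langle h,u_j\rangle\le C\sqrt{\log N}\,\|y\|_1.\tag{6}$$

Next let $a,b\in\{\pm1\}^n$ be independent and uniform, and put $X_j=a^\top u_jb$. Then $\mathbb EX_j^2=1$ and $\mathbb EX_j^4\le3\,\mathbb E\|u_jb\|_2^4\le9$. Hölder's inequality gives $\mathbb E|X_j|\ge1/3$. So for some $a,b$,

$$\sum_j|y^{(j)}X_j|\ge\|y\|_1/3.$$

Either the positive or the negative terms $y^{(j)}X_j$ carry at least half of this sum. The corresponding tear $e$ satisfies

$$n\|e\|_{\rm op}\ge|a^\top eb|\ge\|y\|_1/6.$$

With (6), this gives $\|e\|_{\rm op}\ge cn/\sqrt{\log N}$. Dividing by $\|h\|_{\rm op}\le C\sqrt n$ proves (i).

(ii) Divide the columns into $\lceil n/k\rceil$ strips of width at most $k$. For a strip of width $l$, define the grid

$$\Omega=\{\omega\in l^{-1/2}\mathbb Z^l:\|\omega\|_1\le2\sqrt l\},\qquad|\Omega|\le2^l\binom{3l}l\le16^k.$$

Create one cell for each strip, row $i$ and $\omega\in\Omega$. Its vector is the matrix that equals $\omega$ in row $i$ of that strip and is zero elsewhere. There are at most $n^216^k$ cells.

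Let $M$ be a strip of $g$, with rows $M_i$. For $M_i\ne0$, round each coordinate of $M_i/\|M_i\|_2$ to a neighbouring multiple of $l^{-1/2}$, independently and without bias, as in [3]. The law $\pi_i$ of the result is supported on $\Omega$. It has mean $M_i/\|M_i\|_2$ and covariance at most $I/(4l)$.

The encoder writes the whole law: it puts $\|M_i\|_2\,\pi_i(\omega)$ in cell $(i,\omega)$, and zeros for zero rows. This represents $g$ exactly and is positively homogeneous. We use it when the first non-zero entry of $g$ is positive, and extend it by $y(-g)=-y(g)$.

Let $E$ be the corresponding strip of any tear of $g$, and let $b\in\mathbb R^l$ be a Euclidean unit vector. By the Cauchy–Schwarz inequality,

$$\langle E_i,b\rangle^2\le\|M_i\|_2^2\sum_\omega\pi_i(\omega)\langle\omega,b\rangle^2\le\langle M_i,b\rangle^2+\frac{\|M_i\|_2^2}{4l}.$$

Summing over $i$ and using $\|M\|_2^2\le l\|M\|_{\rm op}^2$ gives $\|E\|_{\rm op}^2\le\frac54\|g\|_{\rm op}^2$. The squared spectral norm of a matrix is at most the sum of those of its strips. Hence $\kappa^2\le\frac54\lceil n/k\rceil\le4n/k$. $\square$

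# C Proofs for general norms

*Proof of Lemma 2.* The statement is invariant under linear changes of coordinates. We may therefore assume that the Euclidean ball is the ellipsoid of least volume containing $\{g:\|g\|_*\le1\}$. John's theorem (see [23]) then gives

$$\|g\|_2\le\|g\|_*\le\sqrt d\,\|g\|_2.\tag{7}$$

It also gives weights $\lambda_i>0$ and vectors $a_i$ with $\|a_i\|_2=\|a_i\|_*=1$ and $\sum_i\lambda_ia_ia_i^\top=I$. Taking traces, $\sum_i\lambda_i=d$. The vector $u=\sum_i\gamma_i\sqrt{\lambda_i}\,a_i$ is standard Gaussian, so

$$\mathbb E\|u\|_*\le\theta\sqrt d.\tag{8}$$

Let $u_1,\dots,u_N$ be independent standard Gaussian vectors. For a sequence $v=(v_1,\dots,v_N)$ in $\mathbb R^d$, define its mean and its length by

$$\bar v=\frac1Nv_{1:N},\qquad V(v)=\sum_{k<N}\|v_{k+1}-v_k\|.$$

*Step 1: a path through the hyperplanes $u_k^\perp$ is long.* We show that some realization of $(u_k)$ has the following property:

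$$\langle v_k,u_k\rangle=0\ \text{ for all }k\quad\Longrightarrow\quad\|\bar v\|_2\le4\theta\,V(v).\tag{9}$$

Let $\mathcal V=\{v:\|\bar v\|_2=1,\ V(v)\le1/(4\theta)\}$ and $F(v)=\sum_k|\langle v_k,u_k\rangle|$. For each $v\in\mathcal V$,

$$\mathbb EF(v)=\sqrt{2/\pi}\sum_k\|v_k\|_2\ge\sqrt{2/\pi}\,N>0.79N.$$

We apply symmetrization, and then the contraction principle for the 1-Lipschitz function $|\cdot|$ [14]. With independent uniform signs $\epsilon_k$, and using the symmetry of $u_k$,

$$\mathbb E\sup_{v\in\mathcal V}\big(\mathbb EF(v)-F(v)\big)\le2\,\mathbb E\sup_{v\in\mathcal V}\sum_k\epsilon_k|\langle v_k,u_k\rangle|\le2\,\mathbb E\sup_{v\in\mathcal V}\sum_k\langle v_k,u_k\rangle.\tag{10}$$

Put $D_k=u_{1:k}-\frac kNu_{1:N}$, so that $D_0=D_N=0$. For $v\in\mathcal V$, summation by parts gives

$$\sum_k\langle v_k,u_k\rangle=\langle\bar v,u_{1:N}\rangle+\sum_{k<N}\langle v_k-v_{k+1},D_k\rangle\le\|u_{1:N}\|_2+\frac1{4\theta}\max_k\|D_k\|_*.$$

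We have $\mathbb E\|u_{1:N}\|_2\le\sqrt{Nd}=N/5$. Lévy's inequality for independent symmetric vectors [14] gives $\mathbb E\max_k\|u_{1:k}\|_*\le2\,\mathbb E\|u_{1:N}\|_*$. With (8), this yields

$$\mathbb E\max_k\|D_k\|_*\le3\theta\sqrt{Nd}=3\theta N/5.$$

So (10) is at most $2(N/5+3N/20)=0.7N$, and $\mathbb E\inf_{\mathcal V}F\ge0.09N$. Fix a realization with $\inf_{\mathcal V}F>0$. A sequence violating (9) could be rescaled to an element of $\mathcal V$ with $F=0$. Hence (9) holds.

*Step 2: separation.* Let $\|g\|_*=1$, and consider

$$\mathcal C=\Big\{\big(y^{(k)}u_k-b_k+b_{k-1}\big)_{k=1}^N\ :\ y\in\mathbb R^N,\ b_0=b_N=0,\ \|b_k\|_*\le4\theta\Big\}.$$

This set is the sum of a subspace and a compact convex set, so it is closed and convex. Suppose that $(g/N,\dots,g/N)\notin\mathcal C$. Then there is a sequence $v$ with

$$\langle\bar v,g\rangle>\sup_{y,b}\Big(\sum_ky^{(k)}\langle v_k,u_k\rangle+\sum_{k<N}\langle v_{k+1}-v_k,b_k\rangle\Big).$$

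The supremum is finite only if $\langle v_k,u_k\rangle=0$ for all $k$, and it then equals $4\theta V(v)$. By (7), $\|\bar v\|_2\ge\langle\bar v,g\rangle>4\theta V(v)$, which contradicts (9).

Hence $y^{(k)}u_k=g/N+b_k-b_{k-1}$ for some $y$ and $b$ as above. Summing gives $\sum_{j\le k}y^{(j)}u_j=\frac kNg+b_k$. This is (4), and at $k=N$ it says that $y$ represents $g$. The case of general $g$ follows by scaling. $\square$

*Proof of Theorem 6.* Take the $N=25d$ vectors of Lemma 2. The representations of $g$ that satisfy (4) form a non-empty closed convex set $Y(g)$, and $Y(\lambda g)=\lambda Y(g)$ for $\lambda\ne0$. The element $y(g)$ of least Euclidean norm in $Y(g)$ therefore defines an encoder.

Place $q$ copies of these cells one after another, and write $y(g)/q$ into each copy. Consider a prefix consisting of $i$ complete copies and $k$ further cells. By (4), it sums to

$$\frac{i+k/N}q\,g+\frac{b}q\qquad\text{for some }b\text{ with }\|b\|_*\le4\theta\|g\|_*.$$

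The coefficient of $g$ lies in $[0,1]$, so the complementary suffix has norm at most $(1+4\theta/q)\|g\|_*$. This is the bound on $\kappa$. The regret bound follows from Theorem 2 with $q=\lceil4\theta\rceil$.

The bound $\theta\le\sqrt d$ follows from (7). Finally, let $\mathcal X$ be the unit ball. Apply (2) to the vectors $\gamma_ia_i$, maximize over $x$, and take expectations. The terms involving $\Psi$ have mean zero, so

$$\mathbb E\Big\|\sum_i\gamma_ia_i\Big\|_*\le\eta R^2+\frac1{2\eta}\sum_i\|a_i\|_*^2.$$

Optimizing over $\eta$ gives $\theta\le\sqrt2R$. $\square$
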